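\documentclass[11pt]{article}
\usepackage[letterpaper,margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Sh}{\mathcal{S}}

\title{Any Scaling Exponent Can Be the Best One:\\ Long-Time Behavior of Neural Actor-Critic Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the online actor-critic algorithm with shallow networks of width $N$ and normalization $1/N^\beta$, $\beta\in(1/2,1)$, when training is never stopped. Georgoudios, Sirignano and Spiliopoulos expanded the network outputs in powers of $N$ on bounded time intervals and found that the variance decreases as $\beta$ grows. We show that no such expansion can rank the scalings in the long run. There are an open set of Markov decision processes, with three states and two actions, and a smooth nondecreasing activation function with the following property. Let $q:(1/2,1)\to[0,1]$ be any pointwise limit of continuous functions. Then there is an initial distribution, independent of $N$ and $\beta$, under which the algorithm converges to the optimal policy with probability $q(\beta)+o(1)$ and to a fixed suboptimal policy with probability $1-q(\beta)+o(1)$. Thus the final reward can decrease in $\beta$, or be optimal at exactly one prescribed $\beta$, and both bias and variance can remain of order one. All these initial distributions have positive definite tangent kernels and the same expansion to every order in $N$. Their common infinite-width limit converges to the suboptimal policy.
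\end{abstract}

\section{Introduction}

Actor-critic methods \cite{KT} train two models at once: an actor, which proposes a policy, and a critic, which estimates its value. When both are neural networks, one has to decide how to normalize their outputs. For shallow networks with $N$ hidden units this is the choice of an exponent $\beta$ in
\begin{equation}\label{eq:nets}
P^N(x,a)=\frac1{N^\beta}\sum_{i=1}^N B^i\sigma\big(U^i\cdot(x,a)\big),\qquad
Q^N(x,a)=\frac1{N^\beta}\sum_{i=1}^N C^i\sigma\big(W^i\cdot(x,a)\big).
\end{equation}
The kernel regime is $\beta=1/2$ and the mean field regime is $\beta=1$.

Georgoudios, Sirignano and Spiliopoulos \cite{GSS} analyzed the online algorithm for the exponents in between. After $\lfloor Nt\rfloor$ steps, with $t$ in a bounded interval, they obtain an expansion
\begin{equation}\label{eq:expansion}
P^N_{\lfloor Nt\rfloor}\approx P^{(0)}_t+N^{\beta-1}P_t^{(1)}+\dots+N^{(n-1)(\beta-1)}P_t^{(n-1)}+N^{\frac12-\beta}P_t^{(n)},
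\end{equation}
in which only the last term is random. The leading term does not depend on $\beta$ and approaches a stationary point as $t\to\infty$. The random term shrinks as $\beta$ grows, and in their experiments larger exponents give higher rewards and lower variance.

We ask two questions. Does any ranking of the exponents survive when the algorithm is run to convergence at a fixed large width? And if the ranking depends on the instance, can it be read from \eqref{eq:expansion}, carried to a high enough order?

Both answers are negative. Our main result, Theorem \ref{thm:main}, takes an essentially arbitrary function $q$ and gives one initial distribution for which
\[
\lim_{N\to\infty}\Prob\big(\text{the policy converges to the optimal policy as }k\to\infty\big)=q(\beta)
\quad\text{for every }\beta\in\left(\tfrac12,1\right),
\]
where $k$ counts training steps. The statement concerns the stochastic algorithm of \cite{GSS} itself, with its learned critic, its learning rates and its exploration schedule. It holds on an open set of rewards, transition probabilities and discount factors. Theorem \ref{thm:coupling} shows that runs belonging to different functions $q$ agree, up to errors smaller than every power of $N$, for $\exp(N^{(1-\beta)/3})$ steps. In these examples the full expansion therefore contains no information about which exponent is best in the long run.

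This does not contradict the theorems of \cite{GSS}, where $N\to\infty$ is taken first. It shows that those theorems cannot be made uniform in time under their assumptions. Our activation function and initial distributions are built for this purpose, and the runs separate only after a time far beyond the reach of simulation. We make no claim about the logistic activation with Gaussian weights.

The limit ODE of online actor-critic was derived in \cite{WS} for tabular models, where it converges to an optimal policy, and in \cite{LSW} for networks with $\beta=1/2$. Expansions like \eqref{eq:expansion} originate in \cite{YS}, for regression, where the correction terms decay exponentially in time. Softmax policy gradient can be exponentially slow \cite{LWCC}, and with linear features it can converge to a suboptimal action \cite{Mei,Lin}. The failure of our limit ODE is a trap of this known kind. For classification with the exponential loss, it is also known that the kernel limit and the long-time limit need not commute \cite{Mor}.

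The work closest to ours is that of Wang and Yang \cite{WY} on mean field regression. Using an activation with flat pieces, they construct two initial laws with the same infinite-width predictions. The uniform-in-time error is of order $N^{-1/2}$ for one law and a negative power of $\log N$ for the other. We use the same device of matched initial laws. In their setting the error still tends to zero. Here the laws match to all orders, the error does not tend to zero, and its dependence on the scaling can be prescribed.

The proof faces three difficulties. The first is the infinite horizon: the critic has a constant step size, and the actor leaves the kernel regime. We start the critic where the activation is flat, so that it is exactly tabular. We also give the two rewards in each state opposite signs, which makes the actor's updates monotone along every sample path. A similar effect of baselines in two-armed bandits appears in \cite{Chung}.

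The second is that an effect smaller than every power of $N$ must decide the outcome, without any tuning of the rewards. We arrange that the hidden weights drift, very slowly, to a configuration that is exactly critical between the two policies. The sign of an arbitrarily small remainder then selects the limit.

The third is that a fixed distribution must detect $\beta$. The remainder is dominated by a single neuron, which wins an extreme value competition among $N$ candidates that are each displaced by an amount of order $N^{\beta-1}$. The initial position of the winner records both scales, and hence $\beta$.

Section \ref{sec:model} describes the algorithm and the decision processes. Section \ref{sec:main} states the results and gives the construction. Section \ref{sec:prelimit} derives the pre-limit equations, Section \ref{sec:trap} shows that every run first approaches the suboptimal policy, and Section \ref{sec:select} determines which runs leave it. Section \ref{sec:coupling} proves Theorem \ref{thm:coupling}. Three technical lemmas are proved in the appendices.

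\section{The Neural Actor-Critic Algorithm and Assumptions}\label{sec:model}

The states and actions are
\[
\mathcal X=\{s_1,s_2,s_3\},\quad s_1=(1,0,0),\quad s_2=(0,1,1),\quad s_3=(0,0,1),\qquad \mathcal A=\{0,1\},
\]
and we write $\xi=(x,a)\in\R^4$. The decision process has rewards $r(\xi)\in[-1,1]$, transition probabilities $p(x'|\xi)$, an initial distribution $\rho_0$ on state-action pairs and a discount factor $\gamma\in(0,1)$. Let $\rho_0(x)$ be the state marginal and put $\tilde p(x'|\xi)=\gamma p(x'|\xi)+(1-\gamma)\rho_0(x')$. The objective $J(f)$ is the expected discounted reward of the policy $f$ when the first state is drawn from $\rho_0$.

\begin{assumption}\label{ass:mdp}
Let $\bar\gamma=\gamma/(1-\gamma)$, $(a_1^*,a_2^*,a_3^*)=(0,1,0)$ and $\Gamma_m=r(s_m,a_m^*)-r(s_m,1-a_m^*)$.
\begin{enumerate}
\item All entries of $p$ and $\rho_0$ are positive.
\item For each $m$, $r(s_m,a_m^*)>\bar\gamma$ and $r(s_m,1-a_m^*)<-\bar\gamma$.
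\item $(\Gamma_2+2\bar\gamma)\max_\xi\tilde p(s_2|\xi)<(\Gamma_1-2\bar\gamma)\min_\xi\tilde p(s_1|\xi)$.
\end{enumerate}
\end{assumption}

These conditions are open. The last one says that more is at stake in $s_1$ than in $s_2$. Every action-value function is within $\bar\gamma$ of $r$, so the unique optimal policy $f^*$ plays $a_m^*$ in $s_m$. We denote by $f^\circ$ the policy that always plays action $0$.

For an example, take $p$ and $\rho_0$ uniform, $\gamma=1/20$, and rewards $\pm1$, $\pm0.8$, $\pm0.1$ in $s_1,s_2,s_3$. Then $J(f^*)=2/3$ and $J(f^\circ)=2/19$, while the uniformly random policy has value $0$.

The algorithm is that of \cite{GSS}. Let $P_k^N,Q_k^N$ be the networks \eqref{eq:nets} after $k$ steps. The policy is $f_k^N(x,\cdot)=\mathrm{Softmax}\,P_k^N(x,\cdot)$, and the exploration policy is $g_k^N=\eta_k^N/2+(1-\eta_k^N)f_k^N$. Two chains $\xi_k=(x_k,a_k)$ and $\tilde\xi_k=(\tilde x_k,\tilde a_k)$ start from $\rho_0$ and move, independently given the past, according to
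\[
x_{k+1}\sim p(\cdot|\xi_k),\quad a_{k+1}\sim g_k^N(x_{k+1},\cdot),\qquad
\tilde x_{k+1}\sim\tilde p(\cdot|\tilde\xi_k),\quad \tilde a_{k+1}\sim g_k^N(\tilde x_{k+1},\cdot).
\]
The parameters are updated by
\begin{equation}\label{eq:sgd}
\begin{aligned}
(C^i_{k+1},W^i_{k+1})&=(C^i_k,W^i_k)+\alpha^N\big(r(\xi_k)+\gamma Q_k^N(\xi_{k+1})-Q_k^N(\xi_k)\big)\nabla_{(C^i,W^i)}Q_k^N(\xi_k),\\
(B^i_{k+1},U^i_{k+1})&=(B^i_k,U^i_k)+\zeta_k^N\,Q_k^N(\tilde\xi_k)\,\nabla_{(B^i,U^i)}\log f_k^N(\tilde\xi_k),
\end{aligned}
\end{equation}
where, for a fixed $\alpha>0$,
\[
\alpha^N=\frac{\alpha}{N^{2-2\beta}},\qquad \zeta_k^N=\frac1{N^{2-2\beta}(1+k/N)},\qquad \eta_k^N=\frac1{1+\log^2(1+k/N)}.
\]

\begin{definition}
The networks are admissible if the following hold.
\begin{enumerate}
\item The function $\sigma$ is smooth, and it and each of its derivatives are bounded.
\item All the variables $B_0^i,U_0^i,C_0^i,W_0^i$ are independent. Their laws are compactly supported and do not depend on $i$, $N$ or $\beta$, and $\E B_0^i=\E C_0^i=0$.
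\item The tangent kernel $\E\big[\sigma(U_0\cdot\xi)\sigma(U_0\cdot\xi')+B_0^2\,\sigma'(U_0\cdot\xi)\sigma'(U_0\cdot\xi')\,\xi\cdot\xi'\big]$ of the actor and the analogous kernel of the critic are positive definite on $\mathcal X\times\mathcal A$.
\end{enumerate}
\end{definition}

Positivity of $p$ gives a Doeblin condition that is uniform in the policy, so the stationary distributions are unique and Lipschitz in the policy. Thus Assumptions 2.1--2.3 of \cite{GSS} hold for admissible networks. (The bound $1$ on $\sigma$ and its derivatives is only a normalization there.) We use one result from that paper.

\begin{theorem}[{\cite[Theorem 3.7]{GSS}}]\label{thm:gss}
There is a deterministic function $P^{(0)}_t$, independent of $\beta$, such that for every $T<\infty$ and all large $N$,
\[
\sup_{t\le T}\E\max_\xi\big|P^N_{\lfloor Nt\rfloor}(\xi)-P_t^{(0)}(\xi)\big|\le C_T\big(N^{\beta-1}+N^{\frac12-\beta}\big).
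\]
\end{theorem}

We write $f_t^{(0)}=\mathrm{Softmax}\,P_t^{(0)}$ for the infinite-width policy.

\section{Main Results}\label{sec:main}

A \emph{profile} is a function $q:(\frac12,1)\to[0,1]$ that is a pointwise limit of continuous functions. Continuous functions, step functions and indicators of finite sets are profiles. In Section \ref{sec:construction} we construct an activation $\sigma$, a law $\nu$ for $(C_0^i,W_0^i)$ and, for each profile, a law $\mu_q$ for $(B_0^i,U_0^i)$. The first two are universal, while $\mu_q$ depends on $q$, on $\alpha$ and on the decision process. ``With high probability'' means with probability tending to one as $N\to\infty$.

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass:mdp} hold, let $\alpha>0$ and let $q$ be a profile. The networks defined by $(\sigma,\nu,\mu_q)$ are admissible, and for every $\beta\in(\frac12,1)$ the following hold.
\begin{enumerate}
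\item[(i)] $\displaystyle\lim_{N\to\infty}\Prob\Big(\lim_{k\to\infty}f_k^N=f^*\Big)=q(\beta)$ \ and \ $\displaystyle\lim_{N\to\infty}\Prob\Big(\lim_{k\to\infty}f_k^N=f^\circ\Big)=1-q(\beta)$.
\item[(ii)] $f_t^{(0)}\to f^\circ$ as $t\to\infty$.
\item[(iii)] There is $c>0$ such that, with high probability, $f_k^N(s_2,1)\le\frac34$ for all $k\le\exp\exp\exp(cN^{1-\beta})$.
\end{enumerate}
\end{theorem}

\begin{remark}
Let $k\to\infty$ and then $N\to\infty$, taking either the upper or the lower limit in $k$. By (i) and dominated convergence,
\[
\E J(f_k^N)\to q(\beta)J(f^*)+(1-q(\beta))J(f^\circ),\qquad \operatorname{Var}f_k^N(s_2,1)\to q(\beta)(1-q(\beta)).
\]
By (ii), the bias of $f_k^N(s_2,1)$ relative to the infinite-width policy tends to $q(\beta)$. For $q(\beta)=\frac32-\beta$ the reward strictly decreases in $\beta$ and the variance strictly increases. For $q=\one_{\{\beta_0\}}$ only the exponent $\beta_0$ finds the optimal policy. Whenever $q(\beta)>0$, the left side in Theorem \ref{thm:gss} with $T=\infty$ does not tend to zero. Finally, by (ii), convergence to a stationary point in \cite[Theorem 3.3]{GSS} cannot be improved to convergence to an optimal policy.
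\end{remark}

The second theorem says that the profile is invisible for a superpolynomial number of steps.

\begin{theorem}\label{thm:coupling}
Let $q,q'$ be profiles and let $\beta\in(\frac12,1)$. There is $c>0$ such that, for large $N$, the runs started from $\mu_q$ and $\mu_{q'}$ can be coupled so that the following holds with probability at least $1-\exp(-N^c)$. For all $k\le\exp(N^{(1-\beta)/3})$ the two runs draw the same samples and have the same critic, and their actor outputs differ by at most $\exp(-N^{(1-\beta)/2})$.
\end{theorem}

In particular, any expansion of the outputs in powers of $N$ on a bounded time interval, valid in probability or in distribution, is the same for all profiles.

\subsection{The activation function and the initial distributions}\label{sec:construction}

The following lemma is proved in Appendix \ref{app:chi}.

\begin{lemma}\label{lem:chi}
There is $\chi\in C^\infty(\R)$ with $\chi=0$ on $(-\infty,0]$, $\chi'>0$ on $(0,3)$ and $\chi=1$ on $[3,\infty)$, such that for all small $u>0$
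\begin{equation}\label{eq:chi}
\log\chi(u)=-\frac1u+O(1),\qquad \chi'(u)\le\chi(u)^{3/4},\qquad H(u):=\int_u^1\frac{dv}{\chi'(v)}\ge\chi(u)^{-4}.
\end{equation}
\end{lemma}

We set
\[
\sigma(z)=1+\chi(z-1)-\chi(-z-1).
\]
This function is nondecreasing, and $\sigma-1$ is odd. It equals $0$ on $(-\infty,-4]$, $1$ on $[-1,1]$ and $2$ on $[4,\infty)$.

The output weights $B_0^i$ and $C_0^i$ are uniform on $\{-1,1\}$. We describe a hidden weight $U\in\R^4$ by the coordinates $z_m=U\cdot(s_m,0)$, $m=1,2,3$, and by its last entry $v$. Thus $U\cdot(s_m,a)=z_m+va$.

For the critic we pick $(s_m,a)$ uniformly. If $a=0$, we set $z_m=5$, the other two coordinates to $-5$, and $v=-10$. If $a=1$, we set $z_m=-5$, the other two coordinates to $-15$, and $v=10$. In both cases
\begin{equation}\label{eq:criticfeatures}
\sigma(W_0\cdot\xi)=2\cdot\one\{\xi=(s_m,a)\},\qquad \sigma'(W_0\cdot\xi)=0\qquad\text{for all }\xi.
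\end{equation}

For the actor we first choose functions $q_n:[0,1]\to[0,1]$ such that $q_n$ is $\sqrt n$-Lipschitz and $q_n\to q$ pointwise on $(\frac12,1)$. To obtain them, approximate a continuous approximating sequence by piecewise linear functions on growing compact intervals. Then start the sequence with constants and repeat each term often enough. Let $\theta,\lambda\in(0,\frac14)$ be small constants. They are fixed in Proposition \ref{prop:trap} and do not depend on $q$ or $\beta$. An actor neuron has one of three types.
\begin{itemize}
\item With probability $\lambda$ it is \emph{shared}. Draw independent variables $E\sim\mathrm{Exp}(1)$ and $D\sim\mathrm{Unif}(0,\frac12)$, and then a sign $S$ with
\begin{equation}\label{eq:sign}
\Prob(S=-1\mid E,D)=q_{\lceil E\rceil}\Big(\frac{E}{E+\log(1/D)}\Big).
\end{equation}
Put $v=-10$ and define $z_1,z_2,z_3$ by
\begin{equation}\label{eq:shared}
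\sigma(z_1)=1-\theta,\qquad z_2=S(1-D),\qquad \sigma'(z_3)=\theta\Big(1-\frac1{2+E}\Big),
\end{equation}
where $z_3$ is the largest solution. For small $\theta$ it exists and satisfies $z_3<4$ and $\sigma(z_3)\ge\frac74$.
\item With probability $\lambda\theta^2$ it is \emph{private}: $v=-10$ and $(z_1,z_2,z_3)=(-5,0,-5)$.
\item Otherwise it is \emph{idle}: $v=0$, one uniformly chosen $z_m$ equals $5$, and the other two equal $-5$.
\end{itemize}
The profile enters only through $S$, which says in which half of the flat interval $[-1,1]$ the coordinate $z_2$ starts.

To check admissibility it suffices to see that the feature vectors $(\sigma(U_0\cdot\xi))_\xi$ span $\R^6$. For the critic this is \eqref{eq:criticfeatures}. Private and shared neurons vanish on action $1$. On action $0$ they give $(0,1,0)$ and $(1-\theta,1,\sigma(z_3))$, which span $\R^3$ because $\sigma(z_3)$ is not constant. The idle neurons supply the other three directions.

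\subsection{The deciding neuron}

Part (i) of Theorem \ref{thm:main} follows at once from the next statement, which is proved in Section \ref{sec:select}.

\begin{proposition}\label{prop:decide}
There is a shared neuron $i_*$, determined by the initialization of the actor, such that $\Prob(S^{i_*}=-1)\to q(\beta)$. With high probability, $f_k^N\to f^*$ if $S^{i_*}=-1$, and $f_k^N\to f^\circ$ if $S^{i_*}=1$.
\end{proposition}

The mechanism is as follows. While the shared neurons learn action $0$ in $s_1$, they push the same action even harder in $s_2$, because $\sigma(z_1)<1=\sigma(z_2)$. This is the trap. It weakens as $\sigma(z_1)$ creeps up to $1$. Meanwhile a short burst of learning in $s_3$ moves each $z_2$ by an amount of order $N^{\beta-1}$, because $s_2\cdot s_3\ne0$. A small fraction of the neurons are pushed off the flat interval, and $i_*$ is the one pushed farthest. If it leaves on the right, the trap holds forever. If it leaves on the left, the trap eventually opens.

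\section{Pre-Limit Equations and A Priori Bounds}\label{sec:prelimit}

Fix $\beta$ and $q$ and drop the superscript $N$. Put
\[
\eps=N^{\beta-1},\qquad h_k=\frac1{N+k},\qquad \tau_k=\sum_{j<k}h_j=\log(1+k/N)+O(1/N).
\]
We write $\Delta$ for the forward difference in $k$. The width $N$ is always large. The positive constants $c,C$ and the terms $O(\cdot)$, $o(\cdot)$, which refer to $N\to\infty$, are \emph{uniform in the step $k$ and in the neuron $i$}.

\subsection{Analysis of the Critic and of the Sampling Noise}

The policy is determined by the three logit differences $Z_m(k)=P_k(s_m,0)-P_k(s_m,1)$. With $(\iota_1,\iota_2,\iota_3)=(1,-1,1)$, define the cumulative updates $y_m$ by $y_m(0)=0$ and
\[
\Delta y_m(k)=\iota_mh_k\one\{\tilde x_k=s_m\}\,Q_k(\tilde\xi_k)\big(\one\{\tilde a_k=0\}-f_k(s_m,0)\big).
\]
Let $Y_k=\sum_{j<k}\sum_m|\Delta y_m(j)|$ be their total variation. With $\Phi_m(B,U)=B[\sigma(U\cdot(s_m,0))-\sigma(U\cdot(s_m,1))]$, the actor update in \eqref{eq:sgd} is exactly
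\begin{equation}\label{eq:control}
\Delta(B^i_k,U^i_k)=\eps\sum_m\iota_m\Delta y_m(k)\,\nabla\Phi_m(B^i_k,U^i_k),\qquad Z_m(k)=\frac1{\eps N}\sum_i\Phi_m(B^i_k,U^i_k).
\end{equation}
Let $\phi(z)=e^z/(1+e^z)^2$. This function is even and decreasing in $|z|$, and it satisfies $|(\log\phi)'|\le1$ and $\frac14e^{-|z|}\le\phi(z)\le e^{-|z|}$.

\begin{lemma}\label{lem:noise}
There are constants $T_0,c_0,C_0>0$ and $\varrho_0\in(0,1)$, depending only on $\alpha$ and the decision process, such that the following hold with high probability. Put $k_0=\lceil NT_0\rceil$.
\begin{enumerate}
\item[(a)] $\Delta Y_k\le2h_k$ for all $k$, and $Y_{k_0}\le C_0$. Each $y_m$ is nondecreasing for $k\ge k_0$, and the sum of its negative increments is $o(1)$.
\item[(b)] There are numbers $\omega_m(j)\in[c_0,4]$ with $\omega_2(j)\le\varrho_0\omega_1(j)$ such that the drifts $d_m(j)=\omega_m(j)\phi(Z_m(j))$ satisfy
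\begin{equation}\label{eq:drift}
\Big|y_m(l)-y_m(k)-\sum_{j=k}^{l-1}h_jd_m(j)\Big|\le\frac{C_0}{1+\tau_k}\qquad\text{for all }0\le k\le l.
\end{equation}
\item[(c)] $y_3(2k_0)-y_3(k_0)\ge c_0\min_{k_0\le j<2k_0}\phi(Z_3(j))$.
\end{enumerate}
\end{lemma}

The proof is in Appendix \ref{app:noise}. Let $\Sh$ be the set of shared neurons. By the law of large numbers and Chebyshev's inequality, and since $\beta>\frac12$, the following also hold with high probability:
\begin{itemize}
\item the shared and private fractions are $\lambda+o(1)$ and $\lambda_N'=\lambda\theta^2+o(1)$;
\item $Z_m(0)=o(1)$ and $N^{-\beta}\sum_{i\text{ private}}B_0^i=o(1)$;
\item only $o(N)$ shared neurons have $D^i\le\sqrt\eps$.
\end{itemize}
Until the end of Section \ref{sec:select} we work on the event where these statements and Lemma \ref{lem:noise} hold.

We record some consequences. By (a), $y_m\ge-o(1)$ and $Y=y_1+y_2+y_3+o(1)$. By \eqref{eq:control},
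\begin{equation}\label{eq:Bupper}
|B^i_k-B^i_0|\le2\eps Y_k.
\end{equation}
Also $Y_k\to\infty$ as $k\to\infty$. Otherwise $Z_1$ would be bounded by \eqref{eq:Bupper}, and \eqref{eq:drift} would give $y_1\to\infty$. Finally, \eqref{eq:drift} gives a comparison principle: for $t\in(0,1]$,
\begin{equation}\label{eq:compare}
\begin{aligned}
d_2\le td_1\text{ on }[k,l)&\quad\Longrightarrow\quad (y_2-ty_1)(l)\le(y_2-ty_1)(k)+2C_0,\\
d_2\ge td_1\text{ on }[k,l)&\quad\Longrightarrow\quad (y_2-ty_1)(l)\ge(y_2-ty_1)(k)-2C_0.
\end{aligned}
\end{equation}

The next lemma shows that a state whose logit outruns $Z_1$ receives only a bounded total update.

\begin{lemma}\label{lem:tail}
Let $b>0$, and suppose that at all times $j<k$
\[
y_2\le y_1+2C_0,\qquad Z_1\ge bY-1,\qquad Z_3\ge|Z_1|+b\sqrt Y-1.
\]
Then $1+\tau_j\ge ce^{cY_j}$ for $j<k$, and $\sum_{j<k}(1+Y_j)^2|\Delta y_3(j)|\le C$. If $Z_2$ satisfies the same lower bound as $Z_3$, the same sum is bounded for $y_2$. The constants depend only on $b,c_0,C_0$.
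\end{lemma}

\begin{proof}
We have $d_3(j)\le Ce^{-b\sqrt{Y_j}}d_1(j)$. So \eqref{eq:drift} gives $y_3\le C(1+y_1)$, and therefore $Y\le C(1+y_1)$ before time $k$.

Given $j<k$ with $y_1(j)\ge4C_0+4$, let $j'$ be the first time at which $y_1\ge y_1(j)/2$. On $[j',j]$ we have $Y\ge y_1(j)/2$ and hence $d_1\le Ce^{-by_1(j)/2}$. By \eqref{eq:drift},
\[
\tfrac12y_1(j)-1\le C\tau_je^{-by_1(j)/2}+C_0 .
\]
This proves the first claim for such $j$. For the remaining $j$ it is trivial, because $Y_j\le C$.

Now consider the interval $I_n=\{j\in[k_0,k):n\le Y_j<n+1\}$. The increments of $y_1$ over it sum to at most $2$, so $\sum_{I_n}h_jd_1(j)\le2+C_0$. Using \eqref{eq:drift} again, together with the first claim,
\[
\sum_{j\in I_n}|\Delta y_3(j)|=\sum_{j\in I_n}\Delta y_3(j)\le Ce^{-b\sqrt n}+Ce^{-cn}.
\]
Multiply by $(n+2)^2$ and sum over $n$. The times before $k_0$ contribute at most $C_0(1+C_0)^2$. The argument for $y_2$ is the same.
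\end{proof}

\subsection{Evolution of the Actor Neurons}

Idle neurons never move and do not contribute to $Z$. A private neuron keeps its hidden weight and has $B_k^i=B_0^i-\eps y_2(k)$. Consider a shared neuron. As long as its three coordinates satisfy $z_m\le6$, the functions $\sigma$ and $\sigma'$ vanish at its inputs with $a=1$. Then $v$ stays equal to $-10$, and \eqref{eq:control} reads
\begin{equation}\label{eq:neuron}
\begin{gathered}
\Delta B=\eps\big[\sigma(z_1)\Delta y_1-\sigma(z_2)\Delta y_2+\sigma(z_3)\Delta y_3\big],\qquad \Delta z_1=\eps B\sigma'(z_1)\Delta y_1,\\
z_2(k)=z_2(0)-2A_k+R_k,\qquad z_3(k)=z_3(0)-A_k+R_k,\\
A_k=\eps\sum_{j<k}B_j\sigma'(z_2(j))\Delta y_2(j),\qquad R_k=\eps\sum_{j<k}B_j\sigma'(z_3(j))\Delta y_3(j).
\end{gathered}
\end{equation}
The condition $z_m\le6$ will be verified in each induction below. Under it,
\begin{equation}\label{eq:Z}
Z_m=\frac1{\eps N}\sum_{i\in\Sh}B^i\sigma(z_m^i)-\one\{m=2\}\big(\lambda_N'y_2+o(1)\big).
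\end{equation}
Writing $\psi^i=1-\sigma(z_1^i)$, we obtain the decomposition
\begin{equation}\label{eq:split}
\begin{gathered}
Z_2-Z_1=\Pi+\Xi-\lambda_N'y_2+o(1),\\
\Pi=\frac1{\eps N}\sum_{i\in\Sh}B^i\psi^i,\qquad \Xi=\frac1{\eps N}\sum_{i\in\Sh}B^i\big(\sigma(z_2^i)-1\big).
\end{gathered}
\end{equation}
The term $\Pi$ creates the trap, and $\Xi$ is the small remainder that decides the outcome.

\begin{lemma}\label{lem:slow}
As long as \eqref{eq:neuron} holds, $z_1^i\in(-4,-1)$ and $\psi_k^i\ge c(1+\eps Y_k)^{-1/2}$. Moreover $\psi_k^i\to0$, uniformly, as $\eps\sum_{j<k}B_j^i\Delta y_1(j)\to\infty$.
\end{lemma}

\begin{proof}
Put $u=-1-z_1^i$ and $\delta_j=\eps B_j^i\Delta y_1(j)$, so that $\psi^i=\chi(u)$ and $\Delta u_j=-\chi'(u_j)\delta_j$. By \eqref{eq:Bupper}, $\sum_j\delta_j^2\le C\sum_jh_j^2(1+\tau_j)^2=O(1/N)$. Since $\chi''$ is bounded, $\chi'=\chi'(u_j)(1+O(|\delta_j|))$ between $u_j$ and $u_{j+1}$. Hence $u$ stays in $(0,3)$, and $H(u_{j+1})-H(u_j)=\delta_j+O(\delta_j^2)$. Summing,
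\[
H(u_k)=H(u_0)+\sum_{j<k}\delta_j+o(1).
\]
The right side is at most $C(1+\eps Y_k)^2$, so the last bound in \eqref{eq:chi} gives the lower bound on $\psi_k^i$. If the right side tends to infinity, then $u_k\to0$.
\end{proof}

\section{Attraction to the Suboptimal Policy}\label{sec:trap}

Fix $\varrho\in(\varrho_0,1)$ and put $c_1=(1-\varrho)/4$. Define
\[
k_1=\min\{k:\eps Y_k\ge4/c_1\},\qquad k_*=\inf\{k\ge k_1:\Xi_k<-1\}.
\]
Then $k_0<k_1<\infty$. In this section $K$ denotes constants that, unlike $c$ and $C$, do not depend on $\theta$ or $\lambda$.

\subsection{Analysis of the Trap}

\begin{proposition}\label{prop:trap}
One can choose $\theta$ and $\lambda$, depending only on $\alpha$ and the decision process, so that the following holds with $b=\lambda\theta c_1/5$. At every finite time $k\le k_*$, and for every $i\in\Sh$,
\begin{equation}\label{eq:T1}
\begin{gathered}
y_2\le\varrho y_1+2C_0,\qquad \sum_{j<k}(1+Y_j)^2\big(|\Delta y_2(j)|+|\Delta y_3(j)|\big)\le C,\\
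|A^i|+|R^i|\le C\eps,\qquad B^i-B_0^i\ge\eps(c_1Y-K).
\end{gathered}
\end{equation}
At every time $k<k_*$,
\begin{equation}\label{eq:T2}
Z_1\ge bY-1,\qquad \min(Z_2,Z_3)\ge|Z_1|+b\sqrt Y-1,\qquad d_2\le\varrho d_1.
\end{equation}
\end{proposition}

Note that for $k\ge k_1$ the bounds \eqref{eq:T1} and \eqref{eq:Bupper} imply
\begin{equation}\label{eq:Bsize}
\tfrac12c_1\eps Y_k\le B_k^i\le3\eps Y_k .
\end{equation}

\begin{proof}
Let $k\le k_*$ and assume \eqref{eq:T1} and \eqref{eq:T2} at all earlier times. Then $z_m^i\le6$ at those times, so \eqref{eq:neuron} holds up to time $k$.

\emph{Step 1: the first three bounds in \eqref{eq:T1}.} The first follows from \eqref{eq:compare} and the second from Lemma \ref{lem:tail}. The third follows from the second and \eqref{eq:Bupper}. Hence, up to and including time $k$,
\begin{equation}\label{eq:features}
z_m^i\le6,\qquad |\sigma(z_2^i)-1|\le\chi(C\eps)\le e^{-c/\eps},\qquad \sigma(z_3^i)\ge\tfrac32 .
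\end{equation}

\emph{Step 2: the motion of the features.} For $j\le\min(k,k_1)$ we have $\eps Y_j\le K$ and $|B_j^i|\le K$. Let $\ell_j=\max_m\sigma'(z_m^i(j))$. By \eqref{eq:chi} and \eqref{eq:shared}, $\ell_0\le\theta^{3/4}$. By \eqref{eq:neuron}, $|\Delta z_m^i(j)|\le K\eps\ell_j\Delta Y_j$, and so $\ell_{j+1}\le\ell_j(1+K\eps\Delta Y_j)$. Thus $\ell_j\le K\theta^{3/4}$ and
\begin{equation}\label{eq:early}
|\sigma(z_m^i(j))-\sigma(z_m^i(0))|\le K\theta^{3/2}\eps Y_j\qquad\text{for }j\le\min(k,k_1).
\end{equation}
For small $\theta$ this gives $\psi_j^i\le2\theta$ at those times. At steps $j\in[k_1,k)$ we have $B_j^i>0$ by \eqref{eq:Bsize}, so $\psi^i$ does not increase. Hence $\psi^i\le2\theta$ up to time $k$.

\emph{Step 3: the last bound in \eqref{eq:T1}.} Take $3\theta\le2c_1$. We have $y_2\le\varrho y_1+2C_0$ and $Y\le2y_1+y_3+K$. Therefore \eqref{eq:neuron} gives
\[
\frac{B_k^i-B_0^i}\eps\ge(1-2\theta)y_1-(1+\theta)y_2+\tfrac32y_3-o(1)\ge2c_1y_1+\tfrac32y_3-K\ge c_1Y-K.
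\]

\emph{Step 4: the bounds \eqref{eq:T2} for $k<k_1$.} In \eqref{eq:Z} write
\[
B\sigma(z_m)=B_0\sigma(z_m(0))+(B-B_0)\sigma(z_m(0))+B\big[\sigma(z_m)-\sigma(z_m(0))\big].
\]
The first terms contribute $o(1)$. By \eqref{eq:early}, the last terms and the private neurons together contribute at most $K\lambda\theta^{3/2}Y+o(1)$ in absolute value. At time $0$ we have $\sigma(z_1)=1-\theta$, $\sigma(z_2)-\sigma(z_1)=\theta$ and $\sigma(z_3)-\sigma(z_1)\in[\frac34,2]$. So, for small $\theta$, Step 3 yields
\[
Z_1\ge\lambda\big(\tfrac12c_1Y-K\big),\qquad Z_2-Z_1\ge\lambda\big(\tfrac12\theta c_1Y-K\big),\qquad Z_3-Z_1\ge\lambda\big(\tfrac12c_1Y-K\big).
\]
In particular $|Z_1|\le Z_1+2\lambda K$, and $\min(Z_2,Z_3)\ge|Z_1|+bY-3\lambda K$. Now choose $\lambda$ so that $3\lambda K\le\min\{\frac12,\log(\varrho/\varrho_0)\}$. The first two bounds in \eqref{eq:T2} follow, using $Y\ge\sqrt Y-1$. The third holds because $d_2\le\varrho_0e^{3\lambda K}d_1$.

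\emph{Step 5: the bounds \eqref{eq:T2} for $k_1\le k<k_*$.} By \eqref{eq:Z}, \eqref{eq:Bsize} and \eqref{eq:features}, both $Z_1$ and $Z_3-Z_1$ are at least $\lambda c_1Y/5$. By Lemma \ref{lem:slow},
\[
\Pi\ge cY(\eps Y)^{-1/2}=c\,\eps^{-1/2}\sqrt Y.
\]
Since $\Xi\ge-1$ and $y_2\le C$, the decomposition \eqref{eq:split} gives $Z_2-Z_1\ge\sqrt Y$ for large $N$. This proves \eqref{eq:T2}. The required size of $N$ does not depend on $k$, so the induction closes.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(iii)]
If $k_*<\infty$, then \eqref{eq:Bsize} and \eqref{eq:features} give $1<|\Xi_{k_*}|\le3Y_{k_*}e^{-c/\eps}$. Hence
\begin{equation}\label{eq:late}
Y_{k_*-1}\ge e^{c/\eps}.
\end{equation}
By Lemma \ref{lem:tail}, $\log k_*\ge\tau_{k_*}>\exp\exp(c/\eps)$. Before time $k_*$ we have $Z_2\ge-1$, and so $f_k(s_2,1)\le e/(1+e)<\frac34$.
\end{proof}

\subsection{Asymptotics of the Limit Equation}

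Put $\kappa_N=y_3(k_1)$. This is the size of the burst of learning in $s_3$. The next lemma includes Theorem \ref{thm:main}(ii).

\begin{lemma}\label{lem:kappa}
We have $f_t^{(0)}\to f^\circ$ as $t\to\infty$, and $\kappa_N$ converges in probability to a constant $\kappa>0$.
\end{lemma}

\begin{proof}
Fix $T>2T_0$ and put $k_T=\lfloor NT\rfloor$. For large $N$ we have $k_T<k_1$. Up to time $k_T$ the actor's parameters move by $O_T(\eps)$. Taylor's formula in \eqref{eq:control} gives, for $j\le k_T$,
\begin{equation}\label{eq:linear}
\begin{gathered}
Z(j)=Z(0)+\mathsf K_N\big(y_1(j),-y_2(j),y_3(j)\big)^{\!\top}+O_T(\eps),\\
(\mathsf K_N)_{mm'}=\frac1N\sum_i(\nabla\Phi_m\cdot\nabla\Phi_{m'})(B_0^i,U_0^i).
\end{gathered}
\end{equation}
The matrix $\mathsf K_N$ converges in probability to a deterministic matrix. The limit is invertible, because the private and shared features span $\R^3$. By Theorem \ref{thm:gss}, $Z(k_T)$ converges in probability to the logit differences $Z^{(0)}(T)$ of $P_T^{(0)}$. Therefore $y_3(k_T)$ converges in probability to a constant $\kappa(T)$.

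For large $N$, \eqref{eq:linear} also gives $|Z(j)|\le C(1+Y_j)$ for $j\le k_T$, with $C$ independent of $T$. By \eqref{eq:drift}, $Y_{k_T}+C_0\ge c\log(1+T)e^{-CY_{k_T}}$. So $Y_{k_T}\ge M(T)$ for a deterministic function with $M(T)\to\infty$.

Now \eqref{eq:T2} gives $Z_m^{(0)}(T)\ge bM(T)-2$ for each $m$, which proves the first claim. By \eqref{eq:T1},
\[
0\le\kappa_N-y_3(k_T)\le C(1+M(T))^{-2}.
\]
Hence $\kappa(T)$ is Cauchy as $T\to\infty$, and $\kappa_N$ converges in probability to its limit $\kappa$. Finally $|Z_3|\le C$ up to time $2k_0$, so parts (a) and (c) of Lemma \ref{lem:noise} give $\kappa>0$.
\end{proof}

\section{Selection of the Limit Policy}\label{sec:select}

In this section we prove Proposition \ref{prop:decide}.

\subsection{Analysis of the Deciding Neuron}

For $i\in\Sh$ define the margin
\[
w^i=\eps\theta\kappa_NS^iB_0^i\Big(1-\frac1{2+E^i}\Big)-D^i .
\]
We claim that for every finite $k\in[k_1,k_*]$,
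\begin{equation}\label{eq:kick}
z_2^i(k)=S^i(1+w^i)+O(\eps^2).
\end{equation}
Indeed, by \eqref{eq:T1} and \eqref{eq:Bupper}, at all times $j\le k$
\[
\sigma'(z_2^i(j))=O(\eps),\qquad \sigma'(z_3^i(j))=\sigma'(z_3^i(0))+O(\eps),\qquad B_j^i=B_0^i+O(\eps Y_j).
\]
The summability in \eqref{eq:T1} then gives $A_k^i=O(\eps^2)$ and $R_k^i=\eps B_0^i\sigma'(z_3^i(0))y_3(k)+O(\eps^2)$. Since $Y_{k_1}\ge1/\eps$, it also gives $y_3(k)=\kappa_N+O(\eps^2)$. Substituting \eqref{eq:shared} into \eqref{eq:neuron} proves \eqref{eq:kick}.

Let $i_*$ be the shared neuron with $S^iB_0^i=1$ that minimizes
\[
\frac1{2+E^i}+\frac{D^i}{\eps\theta\kappa}.
\]
It exists with high probability. Since $\kappa$ is a constant, it depends only on the initialization of the actor.

\begin{lemma}\label{lem:extreme}
We have $\Prob(S^{i_*}=-1)\to q(\beta)$. With high probability, $c\eps\le w^{i_*}\le C\eps$ and $w^i\le w^{i_*}-\eps^{3/2}$ for all other $i\in\Sh$.
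\end{lemma}

The proof is in Appendix \ref{app:extreme}. From now on we also work on this event.

\begin{lemma}\label{lem:vote}
Suppose that at some time every $i\in\Sh$ satisfies
\[
c\eps Y\le B^i\le3\eps Y,\qquad S^{i_*}z_2^i\ge S^{i_*}S^i(1+w^i)-C\eps^2.
\]
Then $S^{i_*}\Xi\ge\delta_NY$ at that time, where $\delta_N>0$ does not depend on the time.
\end{lemma}

\begin{proof}
The function $\sigma-1$ is odd and nondecreasing, and $1+w^i>0$. Therefore
\begin{align*}
S^{i_*}\big(\sigma(z_2^{i_*})-1\big)&\ge\chi(w^{i_*}-C\eps^2),\\
S^{i_*}\big(\sigma(z_2^i)-1\big)&\ge-\chi(w^{i_*}-\eps^{3/2}+C\eps^2)\qquad\text{for }i\ne i_*.
\end{align*}
Since $w^{i_*}$ is of order $\eps$, the first estimate in \eqref{eq:chi} shows that the second value of $\chi$ is at most $Ce^{-c/\sqrt\eps}=o(1/N)$ times the first. All the $B^i$ are comparable, so the term $i_*$ dominates the sum defining $\Xi$. We may take $\delta_N=cN^{-1}\chi(w^{i_*}-C\eps^2)$.
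\end{proof}

\subsection{Convergence to the Suboptimal Policy for $S^{i_*}=1$}

If $k_*$ were finite, then \eqref{eq:Bsize}, \eqref{eq:kick} and Lemma \ref{lem:vote} would give $\Xi_{k_*}>0$, contrary to the definition of $k_*$. So $k_*=\infty$ and \eqref{eq:T2} holds forever. Since $Y_k\to\infty$, all three $Z_m$ tend to $+\infty$. Thus $f_k\to f^\circ$.

\subsection{Convergence to the Optimal Policy for $S^{i_*}=-1$}

Let $k_2=\min\{k:Y_k\ge\eps^{-2}\}$. By \eqref{eq:late}, $k_1<k_2<k_*$. Up to time $k_2$ we have $y_1=Y+O(1)$, so \eqref{eq:Bsize} gives
\[
\eps\sum_{l<j}B_l^i\Delta y_1(l)\ge c(\eps Y_j)^2-C\qquad\text{for }k_1\le j\le k_2.
\]
By Lemma \ref{lem:slow},
\begin{equation}\label{eq:psismall}
\psi_j^i=o(1)\qquad\text{for all }j\le k_2\text{ with }Y_j\ge\eps^{-3/2}.
\end{equation}
Choose constants $t_1,t_2,t_3$ with
\[
\frac1{1+\theta^2}<t_1<\frac2{2+\theta^2}<t_2<t_3<1,
\]
and put $b'=\lambda(1-t_3)/10$.

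\begin{lemma}\label{lem:escape}
At every time $k\ge k_2$, and for every $i\in\Sh$,
\begin{equation}\label{eq:E1}
\begin{gathered}
y_2\le t_3y_1,\qquad z_m^i\le6,\qquad B^i\ge b'\eps Y,\qquad \min(Z_1,Z_3-Z_1)\ge b'Y,\\
d_2\le t_2d_1\quad\text{if}\quad y_2\ge t_2y_1.
\end{gathered}
\end{equation}
Moreover $\sum_{j\ge0}(1+Y_j)^2|\Delta y_3(j)|\le C$. For $k\ge k_2$ we also have $Y\le2y_1$ and
\begin{equation}\label{eq:E2}
Z_1=\lambda(y_1-y_2)+o(Y),\qquad Z_2=\lambda\big(y_1-(1+\theta^2)y_2\big)+o(Y).
\end{equation}
\end{lemma}

\begin{proof}
Assume \eqref{eq:E1} on $[k_2,k)$. Together with Proposition \ref{prop:trap}, this verifies the hypotheses of Lemma \ref{lem:tail} with the constant $\min(b,b')$. So the weighted sum for $y_3$ is bounded up to time $k$, and $|R^i|\le C\eps$.

On $[k_1,k)$ we have $B^i>0$, so $A^i$ is nondecreasing and $\psi^i$ is nonincreasing there. It follows that $z_m^i\le6$ and $\sigma(z_2^i)\le1+o(1)$ up to time $k$. By \eqref{eq:psismall}, it also follows that $\psi_k^i=o(1)$ and $\sum_{j<k}\psi_j^i|\Delta y_1(j)|=o(Y_k)$. Since $1/\eps=o(Y_k)$, equation \eqref{eq:neuron} gives
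\begin{equation}\label{eq:Blate}
B_k^i/\eps\ge y_1-y_2-o(Y).
\end{equation}

If $D^i>\sqrt\eps$, the bound on $R^i$ shows that $z_2^i$ never leaves $[-1,1]$. Then $A^i=0$, $\sigma(z_2^i)=1$ and $\sigma(z_3^i)\ge\frac32$, and $B_k^i/\eps=y_1-y_2+o(Y)$. There are $o(N)$ other shared neurons, and each has $|B^i|\le3\eps Y$. So \eqref{eq:Z} yields \eqref{eq:E2} at time $k$, and also
\[
Z_3\ge\tfrac32\lambda(y_1-y_2)-o(Y).
\]

At time $k_2$ we have $y_2\le C\le t_2y_1$. Apply \eqref{eq:compare} from the step after the last time in $[k_2,k]$ at which $y_2\le t_2y_1$, unless that time is $k$ itself. In either case $y_2\le t_2y_1+1+2C_0\le t_3y_1$ at time $k$. Hence $Y=y_1+y_2+O(1)\le2y_1$ and $y_1-y_2\ge(1-t_3)Y/2$. The first line of \eqref{eq:E1} at time $k$ now follows from \eqref{eq:Blate} and the estimates for $Z_1$ and $Z_3$.

If $y_2\ge t_2y_1$, then \eqref{eq:E2} gives
\[
-Z_2-Z_1=\lambda\big((2+\theta^2)y_2-2y_1\big)+o(Y)\ge cY.
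\]
Thus $d_2\le4e^{-cY}d_1\le t_2d_1$. All error terms are uniform in $k$, so the induction closes.
\end{proof}

We can now finish the proof. For $k\ge k_1$ the process $A^i$ is nondecreasing, and
\[
|R_k^i-R_{k_1}^i|\le C\eps^2\sum_{j\ge k_1}Y_j|\Delta y_3(j)|\le C\eps^2.
\]
So \eqref{eq:kick} at time $k_1$ gives $z_2^i(k)\le S^i(1+w^i)+C\eps^2$ at all later times. Since $S^{i_*}=-1$, Lemma \ref{lem:vote} gives
\[
\Xi_k\le-\delta_NY_k\qquad\text{for all }k\ge k_2.
\]

Now keep $N$ fixed and let $k\to\infty$. By Lemma \ref{lem:slow} and \eqref{eq:E1}, every $\psi_k^i$ tends to zero, so $\Pi_k/Y_k\to0$. By \eqref{eq:split}, $Z_1-Z_2\to+\infty$. At times when $y_2\le t_1y_1$, equation \eqref{eq:E2} also gives $Z_1+Z_2\ge cY$. Hence $Z_1-|Z_2|\to\infty$ along these times, and $d_2\ge t_1d_1$ at all of them that are late enough.

Apply the second line of \eqref{eq:compare} on each late interval on which $y_2\le t_1y_1$. It shows that $y_2-t_1y_1$ is bounded below. Since $(1+\theta^2)t_1>1$ and $Y\le2y_1$, equation \eqref{eq:E2} gives $Z_2\to-\infty$. By \eqref{eq:E1}, $Z_1$ and $Z_3$ tend to $+\infty$. Thus $f_k\to f^*$. This completes the proofs of Proposition \ref{prop:decide} and Theorem \ref{thm:main}. \qed

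\section{Proof of Theorem \ref{thm:coupling}: Agreement to All Orders}\label{sec:coupling}

Give the two runs the same critic initialization, the same first samples, and the same types, idle weights and variables $B_0^i,E^i,D^i$. Only the signs $S^i$ may differ. Draw each later sample using a maximal coupling.

By Hoeffding's inequality, $\max_\xi|Q_0(\xi)|\le1$ outside an event of probability at most $12\exp(-N^{2\beta-1}/8)$. In that case $|Q_k|\le2$ for all $k$, as shown in Appendix \ref{app:noise}. For $k\le\bar k:=\exp(\eps^{-1/3})$ we then have $Y_k\le2\tau_k\le2\eps^{-1/3}$ in both runs. So $|B^i|\le2$, and each $z_m^i$ moves by at most $C\eps^{2/3}$. In particular \eqref{eq:neuron} holds, and by \eqref{eq:chi} every shared neuron satisfies
\[
|\sigma(z_2^i)-1|+\sigma'(z_2^i)\le\delta:=\exp(-c\eps^{-2/3}).
\]

Let $e_k$ be the largest difference between the two runs in any of the variables $B^i,z_1^i,z_3^i$, so that $e_0=0$. While the samples agree, the critics agree. The actor outputs then differ by at most $C\eps^{-1}(e_k+\delta)$, and the increments $\Delta y_m(k)$ differ by at most $Ch_k\eps^{-1}(e_k+\delta)$. The equations for the shared and private neurons give
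\[
e_{k+1}\le e_k+Ch_k(e_k+\delta),\qquad\text{and so}\qquad e_k+\delta\le\delta e^{C\tau_k}.
\]
Therefore the actor outputs differ by at most $\exp(-c\eps^{-2/3})$, with a smaller $c$. This is less than $\exp(-\eps^{-1/2})$. The probability that the samples disagree by step $\bar k$ is at most $C\bar k\exp(-c\eps^{-2/3})\le\exp(-\eps^{-1/2})$. \qed

\section{Conclusion}

On bounded time intervals, the bias and variance of neural actor-critic have definite orders in $N$ and $\beta$. We have shown that at infinite time the same assumptions allow any pointwise limit of continuous functions as the probability of learning the optimal policy. This remains true after the decision process, the activation and every term of the expansion have been fixed. A long-run guarantee for a particular scaling must therefore use further properties of the networks.

Our examples rely on the flat pieces of $\sigma$. They keep the critic accurate forever, and they hide the sign $S$ from the expansion. Whether the limiting probability can depend on $\beta$ for an analytic activation with Gaussian hidden weights remains open.

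\appendix

\section{Construction of the Activation Function}\label{app:chi}

\begin{proof}[Proof of Lemma \ref{lem:chi}]
For $j\ge2$ let $I_j=[\frac1{j+1},\frac1j]$. Let $\varphi_j\ge0$ be a rescaled copy of a fixed smooth bump, with integral $1$ and support in the upper half of $I_j$. Its $n$-th derivative is $O_n(j^{2n+2})$. Define $\chi$ by $\chi(0)=0$ and
\[
\chi'(u)=\sum_{j\ge2}e^{-j}\varphi_j(u)+c\exp\big(-u^{-2}-(3-u)^{-2}\big)\one\{0<u<3\},
\]
where $c>0$ makes the total integral equal to $1$. Then $\chi$ is smooth.

For $u\in I_j$, the value $\chi(u)$ lies between two constant multiples of $e^{-j}$, and $\chi'(u)\le Cj^2e^{-j}$. This gives the first two properties. The lower half of $I_{j-1}$ lies above $u$ and has length at least $j^{-2}/2$, and there $\chi'\le ce^{-(j-1)^2}$. Hence $H(u)\ge e^{(j-1)^2}/(2cj^2)$, which gives the third.
\end{proof}

\section{The Critic and the Martingale Terms}\label{app:noise}

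\begin{proof}[Proof of Lemma \ref{lem:noise}]
\emph{The critic.} By \eqref{eq:criticfeatures}, the hidden weights of the critic never move. Let $n_\xi$ be the number of critic neurons assigned to $\xi$. Step $k$ changes only the value at $\xi_k$:
\[
Q_{k+1}(\xi_k)=Q_k(\xi_k)+\frac{4\alpha n_{\xi_k}}{N^2}\big(r(\xi_k)+\gamma Q_k(\xi_{k+1})-Q_k(\xi_k)\big).
\]
For $N\ge4\alpha$ this is a convex combination. Assumption \ref{ass:mdp} forces $\gamma<\frac12$. So if $\max|Q_0|\le1$, then $|Q_k|\le1/(1-\gamma)<2$ for all $k$. Each $Q_k(\xi)$ is then a convex combination of $Q_0(\xi)$ and of targets within $\bar\gamma$ of $r(\xi)$. These targets have the sign of $r(\xi)$.

With high probability, $\max|Q_0|=o(1)$ and $n_\xi\ge N/7$ for all $\xi$. At each step $1\le k<k_0$, a given pair $\xi$ is visited with conditional probability at least $\frac12\eta_{k_0}\min p$. So with high probability the weight of $Q_0(\xi)$ in $Q_k(\xi)$, for $k\ge k_0$, is at most $\exp\big(-cT_0/(1+\log^2(2+T_0))\big)$. Choose $\gamma'>\bar\gamma$ so that parts 2 and 3 of Assumption \ref{ass:mdp} hold with $\gamma'$ in place of $\bar\gamma$. Then take $T_0$ so large that
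\begin{equation}\label{eq:criticbox}
\max_\xi|Q_k(\xi)-r(\xi)|\le\gamma'\qquad\text{for all }k\ge k_0.
\end{equation}

\emph{Parts (a) and (c).} The factor $\iota_m(\one\{a=0\}-f_k(s_m,0))$ has the sign of $r(s_m,a)$, and its modulus lies between $\phi(Z_m(k))$ and $1$. Hence $\Delta y_m(k)\ge-h_k\max|Q_0|$ at all times. For $k\ge k_0$, \eqref{eq:criticbox} gives $\Delta y_m(k)\ge ch_k\phi(Z_m(k))\one\{\tilde x_k=s_m\}$. Since $\tau_{k_0}\le C$, this proves (a). With high probability the actor's chain visits $s_3$ at least $cN$ times in $[k_0,2k_0)$, which proves (c).

\emph{Part (b).} Let $\mathcal F_k$ be generated by the initialization, $\xi_0,\dots,\xi_k$ and $\tilde\xi_0,\dots,\tilde\xi_{k-1}$. Then $Q_k$ and $f_k$ are $\mathcal F_k$-measurable. For $k\ge k_0$ put
\[
\omega_m(k)=\tilde p(s_m|\tilde\xi_{k-1})\,\iota_m\big(Q_k(s_m,0)-Q_k(s_m,1)\big),
\]
and for $k<k_0$ put $\omega_m(k)=\omega_m(k_0)$. The stated bounds on $\omega_m$ follow from \eqref{eq:criticbox} and the choice of $\gamma'$.

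The action $\tilde a_k$ is drawn from $g_{k-1}$. So for $k\ge k_0$,
\[
\big|\E[\Delta y_m(k)\mid\mathcal F_k]-h_kd_m(k)\big|\le Ch_k\big(\eta_{k-1}+|\Delta Z_m(k-1)|\big).
\]
By \eqref{eq:control} we have $|B_k^i|\le1+4\eps\tau_k$ and $|\Delta Z_m(k)|\le Ch_k(1+\tau_k)^2$, with $C$ depending only on $\sigma$. Also $h_k\le Ce^{-\tau_k}/N$ and $\eta_k\le C(1+\tau_k)^{-2}$. The right side above is therefore at most $Ch_k(1+\tau_k)^{-2}$, and its sum from $k$ to infinity is at most $C/(1+\tau_k)$.

It remains to bound the martingale differences $\Delta M_j=\Delta y_m(j)-\E[\Delta y_m(j)\mid\mathcal F_j]$. On the $\mathcal F_0$-measurable event $\max|Q_0|\le1$, the martingale $\sum_{j<k}(1+\tau_j)\Delta M_j$ has variance at most $4\sum_jh_j^2(1+\tau_j)^2=O(1/N)$. By Doob's inequality it stays in $[-1,1]$ forever, with high probability. Summation by parts then gives $|M_l-M_k|\le2/(1+\tau_k)$ for all $k\le l$.

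This proves \eqref{eq:drift} for $k\ge k_0$. The steps before $k_0$ contribute at most a constant, which is absorbed in $C_0$ because $\tau_{k_0}\le C$. None of the constants involves $\theta$, $\lambda$, $q$ or $\beta$.
\end{proof}

\section{The Extreme Value Problem}\label{app:extreme}

\begin{proof}[Proof of Lemma \ref{lem:extreme}]
Let $L$ solve $L^2e^L=N\eps\theta\kappa$. Since $N\eps=N^\beta$, we have $L=\beta\log N+O(\log L)$. Call a shared neuron \emph{eligible} if $S^iB_0^i=1$. Because $B_0^i$ is a fair sign independent of $U_0^i$, the product $S^iB_0^i$ of a shared neuron is a fair sign independent of $(E^i,D^i,S^i)$. Ineligible shared neurons have $w^i<0$. For eligible neurons put
\[
G^i=E^i-L,\qquad X^i=\frac{L^2D^i}{\eps\theta\kappa},\qquad \Lambda^i(t)=tX^i-\frac{L^2G^i}{(2+L)(2+L+G^i)} .
\]
Then $i_*$ minimizes $\Lambda^i(1)$, and
\begin{equation}\label{eq:wLambda}
w^i=\eps\theta\kappa_N\Big(1-\frac1{2+L}-\frac{\Lambda^i(\kappa/\kappa_N)}{L^2}\Big).
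\end{equation}

The mean measure of the points $(G^i,X^i)$ is $\lambda e^{-g}\,dg\,dx$, restricted to $g>-L$ and $0<x<L^2/(2\eps\theta\kappa)$. By the Poisson limit theorem for independent samples \cite[Proposition 3.21]{Res}, these points converge on compact sets to a Poisson process on $\R\times[0,\infty)$ with intensity $\lambda e^{-g}\,dg\,dx$. In the limit process the values $x-g$ have intensity $\lambda e^u\,du$. So they have an isolated minimum, attained at a single point, and $x>0$ at that point.

\emph{Localization.} Fix a large $n$. The expected number of points with $G^i>n+X^i/4$ is at most $4\lambda e^{-n}$. Suppose there is none. For $t\ge\frac12$ and large $L$,
\[
\Lambda^i(t)\ge\tfrac12X^i-(G^i)_++\tfrac12(G^i)_-\ge\tfrac14X^i+\tfrac12(G^i)_--n .
\]
So every point with $\Lambda^i(t)\le n$ lies in the box $\mathcal B_n=[-4n,3n]\times[0,8n]$. On this box, $\Lambda^i(t)-(X^i-G^i)\to0$ uniformly as $N\to\infty$ and $t\to1$.

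\emph{The gap.} Consider the event that $\mathcal B_n$ contains a point with $X^i-G^i\le n-1$ whose value of $X^i-G^i$ is smaller, by at least $1/n$, than that of every other point in $\mathcal B_n$. Its probability tends to one as $N\to\infty$ and then $n\to\infty$. By Lemma \ref{lem:kappa}, $\kappa/\kappa_N\to1$ in probability. So, with probability tending to one in the same iterated limit, this point is $i_*$, and it minimizes $\Lambda^i(\kappa/\kappa_N)$ with a gap of at least $1/(2n)$.

By \eqref{eq:wLambda}, $w^{i_*}/(\eps\theta\kappa)\to1$ in probability, and the gap between the margins is at least $c\eps/(nL^2)$. This exceeds $\eps^{3/2}$ for large $N$. The same argument shows that $G^{i_*}$ and $\log X^{i_*}$ are tight.

\emph{The sign.} By this tightness,
\[
E^{i_*}=\beta\log N+O_{\Prob}(\log L),\qquad \log(1/D^{i_*})=(1-\beta)\log N+O_{\Prob}(\log L).
\]
Hence the ratio in \eqref{eq:sign}, evaluated at $i_*$, equals $\beta+O_{\Prob}(L^{-1}\log L)$. The function $q_{\lceil E^{i_*}\rceil}$ has Lipschitz constant $O_{\Prob}(\sqrt L)$, and $\lceil E^{i_*}\rceil\to\infty$. So the right side of \eqref{eq:sign} at $i_*$ converges to $q(\beta)$ in probability.

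Finally, condition on the types and on all the variables $E^i$, $D^i$ and $S^iB_0^i$. This determines $i_*$ and leaves the law \eqref{eq:sign} of each $S^i$ unchanged. Bounded convergence gives $\Prob(S^{i_*}=-1)\to q(\beta)$.
\end{proof}

\end{document}
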